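# Consistency and Inconsistency of Maximum Likelihood on Large Trees When the Rate Distribution in a Symmetric Model Is Misspecified

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Maximum likelihood can converge to the wrong evolutionary tree if it ignores variation in substitution rates across characters. The usual remedy is to assume that rates have a gamma distribution. We show that on large trees the remedy can succeed even when this assumption is far from true. Consider the symmetric Markov model on any number of states, with true branch lengths in a fixed interval $[f,g]\subset(0,\infty)$. Fix any true rate distribution, discrete or continuous, under which the positive rates and their logarithms are integrable and rates in $(0,(\log 2)/(2g))$ have positive probability. Then maximum likelihood with gamma rates and invariable characters is consistent for the topology of every binary tree with sufficiently many taxa. The gamma shape may be fixed arbitrarily or fitted in a compact interval. Slow rates are not needed for trees of bounded depth, and other continuous positive densities may replace the gamma, subject to tail conditions. In contrast, if a fixed number of rate categories is fitted over a compact parameter set and the truth has more positive rates than that, the method is inconsistent on certain arbitrarily large trees of bounded depth with branch lengths in a fixed interval.

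## 1. INTRODUCTION

Characters observed in the same species share an evolutionary tree, but they do not evolve along it at the same speed. Chang [1] showed that ignoring this can make maximum likelihood converge to a wrong topology, even with four taxa, two states, and two rates. The standard response is to treat the rate of each character as random. Yang [2] proposed a gamma distribution and later approximated it by a few rate categories [3]. A class of invariable characters is often added [4]. Chang asked how far such methods succeed under more general heterogeneity.

The gamma distribution was chosen for convenience. If it is wrong, we have only exchanged one false model for another. The main theorems supporting the method, due to Allman et al. [5] and Chai and Housworth [6], concern identifiability when the fitted family contains the truth. Outside that family, the best-known results are negative. Steel et al. [7] showed that different trees with different rate distributions can produce identical data distributions. Štefankovič and Vigoda [8] and Matsen and Steel [9] found further failures when branch lengths vary nonproportionally. Simulations suggest that a rough model of rate variation is often adequate [10], but we know of no earlier theorem establishing this for the gamma method and a general true distribution.

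This paper gives such a theorem for the symmetric models, which include Chang's binary model and the Jukes–Cantor model. Fix a range of positive branch lengths and a true rate distribution satisfying two moment conditions. Suppose that some variable characters are slow, or that the trees have bounded depth. Theorem 4.7 says that the gamma method, with an invariable class and a compact range of shapes, is then consistent on every sufficiently large tree. The likelihood is maximized over all topologies and all branch lengths. The true distribution may, for example, consist of two points. Theorem 5.2 shows that the conclusion can fail for any fixed number of rate categories, even when the true rates are exactly gamma.

The idea that many taxa reveal the rate of a character is not new; see Pollock and Bruno [11]. The closest rigorous work is that of Mossel and Roch [12], who used it to prove identifiability of large trees under nonparametric rate variation and to construct a special reconstruction algorithm. They did not study the maximizer of a misspecified likelihood. For panel data with a fixed number of parameters, the bias from a wrong random effects distribution is known to vanish as the panels lengthen [13]. Here the number of parameters grows with the tree, and we must exclude even one wrong branch.

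Our proof uses the expansion of Clarke and Barron [14] for the true tree. The main work is a matching lower bound, correct in its constant term, for all competitive trees. From Roch and Sly [15], who treated correctly specified models, we take the idea of separating likelihoods by tests based on reconstructed ancestral states.

## 2. TREES AND SYMMETRIC MARKOV MODELS

Topologies are unrooted and binary, with $n\ge4$ taxa as leaves. The *depth* of a tree is the least $h$ such that from each internal node, in each of the three directions, a taxon can be reached in at most $h$ branches. The *span* of a set of nodes is the smallest subtree containing it. Suppressing the nodes of degree two in the span of a set of taxa, and adding the lengths of merged branches, gives the *induced tree*.

States lie in $\mathbb Z_\kappa$, where $\kappa\ge2$ is fixed. A Markov model $\theta=(T,t)$ consists of a topology and lengths $t_e\in[0,\infty]$. The state at one node is uniform. Across a branch $e$ it is copied with probability $e^{-t_e}$ and is otherwise redrawn uniformly. Thus the increments of the state across branches are independent, with distributions

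$$q_t(x)=e^{-t}\mathbf 1\{x=0\}+(1-e^{-t})/\kappa .$$

An increment is also the sum of a Poisson number, with mean $t$, of uniform elements. For $\kappa=2$, our lengths are twice those of [1]. We write $X_v$ for the state at $v$, $X$ for the pattern at the taxa, $P_\theta$ for its distribution, and $d(a,b)$ for path length.

With $\chi(x)=\exp(2\pi i x/\kappa)$, we have

$$E\chi(X_a-X_b)=e^{-d(a,b)}. \tag{2.1}$$

A branch of infinite length makes its two sides independent. The effect of giving a branch infinite length is bounded by

$$q_t\le(1+\kappa e^{-t})\,q_\infty. \tag{2.2}$$

The *relative pattern* of a set of nodes is its vector of states up to addition of a common constant. It depends only on the increments in the span, and the full vector is obtained from it by an independent uniform shift. In particular, sets with disjoint spans have independent relative patterns.

Let $x_1,\dots,x_N$ be distinct nodes or branches, and let $|v-x_i|$ count the branches between $v$ and $x_i$. Only $O(\sqrt N)$ of them lie within $\frac12\log_2N$ branches of $v$. Hence for each $\beta\in(0,1)$ there are $C,\omega>0$ such that

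$$\sum_i\beta^{|v-x_i|}\le CN^{1-\omega}. \tag{2.3}$$

## 3. TRUE AND FITTED RATE DISTRIBUTIONS

Write $r\theta$ for $\theta$ with all lengths multiplied by $r$, taking $0\cdot\infty=0$. Rate zero gives the uniform distribution $P_0$ on constant patterns. Characters are independent, with true distribution

$$P=\int P_{r\theta}\,\mu(dr).$$

We always assume that $\mu$ gives positive mass to $(0,\infty)$ and that the true lengths lie in $[f,g]$, where $0<f\le g<\infty$.

A *continuous method* maximizes the likelihood over

$$Q=pP_0+(1-p)\int_0^\infty P_{s\theta'}\,\nu_\alpha(s)\,ds. \tag{3.1}$$

Here $\theta'$ is unrestricted, $p\in[0,1]$, and $\alpha$ ranges over a compact metric space. The densities $\nu_\alpha(s)$ are positive and jointly continuous, and $s\nu_\alpha(s)\to0$ uniformly in $\alpha$ as $s\to0$ or $s\to\infty$. Gamma densities of mean one with shape in a compact subinterval of $(0,\infty)$ are an example. We use two tail conditions:

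$$\int_{r>0}(r+|\log r|)\,\mu(dr)<\infty, \tag{3.2}$$

$$\int_{r>0}\ \max_{cr\le s\le2cr}|\log\nu_\alpha(s)|\,\mu(dr)<\infty\quad\text{for all }\alpha\text{ and }c>0. \tag{3.3}$$

For gamma densities, (3.3) follows from (3.2). Both hold for every continuous method if the true positive rates are bounded away from zero and infinity.

A *$K$-category method* instead uses

$$Q=pP_0+(1-p)\sum_{k=1}^K w_kP_{s_k\theta'}, \tag{3.4}$$

where $(s,w)$ ranges over a compact set $\mathcal S$ of pairs of positive rate vectors and positive probability vectors. This includes the discrete gamma method with a compact range of shapes. For either kind of method, if $\mu\{0\}=0$ we also allow the version in which $p$ is fixed at zero.

The estimated topology is one for which the supremum of the likelihood is largest. Writing KL for relative entropy, define

$$J(Q)=\int \mathrm{KL}(P_{r\theta}\|Q)\,\mu(dr),$$

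and let $J_{T'}$ be its infimum over fitted models with topology $T'$.

*LEMMA 3.1*

*If $J_{T_1}<J_{T_2}$, then with probability 1 the method prefers $T_1$ to $T_2$ for all sufficiently large numbers of characters.*

*Proof.* Every pattern has positive probability. So for each $\varepsilon>0$, the observed frequencies eventually lie between $(1-\varepsilon)P(x)$ and $(1+\varepsilon)P(x)$. Since $-\log Q(x)\ge0$, the negative log likelihood per character is then within the same factors of $-\sum_xP(x)\log Q(x)$, simultaneously for all $Q$. This sum differs from $J(Q)$ by a constant. ■

We will use the chain rules and data processing inequalities for relative entropy and Fisher information, and the variational inequality

$$\mathrm{KL}(P\|Q)\ge E_P\varphi-\log E_Qe^{\varphi}. \tag{3.5}$$

## 4. CONSISTENCY OF CONTINUOUS METHODS

The reasoning can be summarized as follows. On the true tree, a character of rate $r$ contributes about $\frac12\log(I/2\pi e)-\log w(r)$ to $J$. Here $I$ is the Fisher information about its rate, and $w$ is the fitted rate density. Any competitor that does comparably well must agree with the true tree, up to one scale factor, on small blocks that cover most taxa. These blocks carry almost all the information about the rate, so the competitor must pay the same cost. If its topology is wrong, it also pays a fixed positive penalty.

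### 4.1. *INFORMATION ABOUT THE RATE*

Let $I_s(Y)$ denote the Fisher information about $s>0$ in a variable $Y$ generated under $s\theta$. In this subsection, lengths may be anywhere in $[0,\infty]$.

*LEMMA 4.1*

*For any node $v$ and set of nodes $O$ in a tree,*

$$I_s(X_v,X_O)-I_s(X_O)\le s^{-2}\sum_e e^{-s\,d(v,e)},$$

*where $d(v,e)$ is the distance from $v$ to the nearer end of $e$.*

*Proof.* We may assume $v\notin O$. Let $u_i$ be the neighbors of $v$, at distances $t_i$, and let $O_i$ be the part of $O$ in the direction of $u_i$. Independence of increments gives

$$I_s(X_v,X_O)=\sum_iI_s(X_v,X_{O_i}),\qquad I_s(X_O)\ge\sum_iI_s(X_{O_i}).$$

Generate $X_v$ from $X_{u_i}$ by tossing a coin that decides whether to copy. The coin has information $t_i^2/(e^{st_i}-1)\le s^{-2}$, or zero if $t_i\in\{0,\infty\}$. Revealing it shows that

$$I_s(X_v,X_{O_i})-I_s(X_{O_i})\le s^{-2}+e^{-st_i}\big[I_s(X_{u_i},X_{O_i})-I_s(X_{O_i})\big].$$

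Apply induction to the subtree beyond each $u_i$ and sum. ■

An *$m$-system* for a Markov model is a collection of sets of taxa $C_j$, called *blocks*, with the following properties. Each block has between $m$ and $2m$ taxa, and at most $8n/m$ taxa lie in no block. The spans are pairwise disjoint. Every branch of every induced tree has length at least $f/2$.

Let $W_j$ be the relative pattern of $C_j$, and put $W=(W_j)$. Let $W_j^+$ be the relative pattern of $C_j$ together with the nodes of degree two in its span. Let $W^+$ consist of all the $W_j^+$ and the increments on all branches outside the spans. The components of $W^+$ are independent, and they determine the relative pattern of all the taxa.

*LEMMA 4.2*

*For each $r>0$ there are numbers $\eta_m\to0$, depending only on $r$ and $f$, such that every $m$-system satisfies*

$$I_s(W)\le I_s(X)\le I_s(W^+)\le I_s(W)+\eta_mn,\qquad r/2\le s\le2r.$$

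*Proof.* The first two inequalities are data processing. Let $b_j$ count the nodes of degree two in the span of $C_j$, and let $b_0$ count the branches outside all spans. That span has $2|C_j|-3+b_j$ branches, so

$$b_0+\sum_jb_j=2n-3-\sum_j(2|C_j|-3)\le19n/m.$$

Each outside increment has information at most $s^{-2}$.

Within one span, the sum in Lemma 4.1 is at most $b_j+Cm^{1-\omega}$. To see this, apply (2.3) to the induced tree and bound each of the $b_j$ additional terms by one. Revealing the $b_j$ nodes one at a time, or alternatively revealing all increments in the span, gives

$$s^2[I_s(W_j^+)-I_s(W_j)]\le\min\{b_j(b_j+Cm^{1-\omega}),\ 4m+b_j\}.$$

By considering $b_j\le\sqrt m$ and $b_j>\sqrt m$ separately, we bound the right side by $b_j(5\sqrt m+Cm^{1-\omega})$. Summing over $j$ proves the lemma. ■

### 4.2. *LOCAL ACCURACY OF A COMPETITIVE TREE*

From now on, $\theta_n=(T_n,t)$ is a sequence of models with $n\to\infty$ taxa and lengths in $[f,g]$. The models $\theta_n'=(T_n',t')$ are on the same taxa and have arbitrary lengths, with distances $d'$.

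Call the sequences *matched* if, for each $m\ge16$ and all large $n$, there is a common $m$-system that omits at most $7n/m$ taxa and satisfies

$$\max d(a,b)\le D_m,\qquad \max|d'(a,b)-d(a,b)|\to0. \tag{4.1}$$

The maxima are over pairs in a common block, and $D_m$ does not depend on $n$. By the four-point condition, (4.1) implies that the two induced trees of each block eventually have the same topology, with lengths differing by $o(1)$ uniformly.

*PROPOSITION 4.3*

*Let $Q_n$ be any mixture of the distributions $P_{s\theta_n'}$, $s\ge0$. Suppose that $\mathrm{KL}(P_{r_n\theta_n}\|Q_n)=o(n)$, where the $r_n$ lie in a compact subset of $(0,\infty)$. Then there are $c_n\in(0,\infty)$ such that $\theta_n$ and $c_n\theta_n'$ are matched.*

*Proof.* In this proof, $P$ denotes $P_{r_n\theta_n}$, and $H$ denotes entropy under $P$.

*Step 1: replacing the mixture by one model.* For each $s$, replace every copying probability $y=e^{-st_e'}$ by $\lfloor(n-1)y\rfloor/n$. This lowers it by at most $2/n$. The resulting distribution $R$ satisfies

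$$P_{s\theta_n'}\le(1+2\kappa/n)^{2n}R\le e^{4\kappa}R.$$

Each rounded probability is monotone in $s$, so at most $2n^2$ distributions $R$ arise. Changing the state of one taxon changes $\log R(x)$ by at most $\log(\kappa n)$.

Root $T_n$ and reveal its states one at a time, ancestors first. By coupling the copying decisions, revealing $X_v$ changes the conditional expectation of $\log R(X)$ by at most $a_v\log(\kappa n)$, where

$$a_v=\sum_{\text{taxa }x\text{ at or below }v}\beta^{|v-x|}$$

for a fixed $\beta<1$. We have $\sum_va_v\le n/(1-\beta)$, so (2.3) gives $\sum_va_v^2=O(n^{2-\omega})$. Azuma's inequality and a union bound now give

$$E_P\max_R\log R(X)\le\max_RE_P\log R(X)+o(n).$$

Since $Q_n\le e^{4\kappa}\max_RR$, one rounded model $R$, obtained from some rate $s_n$, satisfies

$$\mathrm{KL}(P\|R)=o(n). \tag{4.2}$$

*Step 2: few branches are long.* We claim that for each $\eta>0$ there is $y>0$ such that, for large $n$, fewer than $\eta n$ branches have copying probability below $y$ under $R$.

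Suppose that at least $\eta n$ do. Deleting them divides the taxa into at least $\eta n/2$ nonempty classes, because a component containing no taxon meets at least three deleted branches. Giving those branches infinite length makes the classes independent. Hence, by (2.2),

$$\mathrm{KL}(P\|R)\ge\sum_{\text{classes }C}H(X_C)-H(X)-2\kappa yn. \tag{4.3}$$

A walk around $T_n$ has fewer than $4n$ steps. Cutting it into stretches divides the taxa into at most $\eta n/4$ groups, each of diameter at most $\lceil32/\eta\rceil$ branches. Join two classes if they meet a common group. This graph has at most $\eta n/4$ components, so it has a spanning forest with at least $\eta n/4$ edges.

By (2.1), joined classes have mutual information at least $c(\eta)>0$. The entropy difference in (4.3) is at least the sum of these informations over the forest, by the chain rule as in [17]. Taking $y<c(\eta)\eta/(16\kappa)$ contradicts (4.2) for large $n$.

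*Step 3: choosing the blocks.* Root $T_n'$ in a branch. Repeatedly choose a lowest node having at least $m$ unused taxa below it, and make those taxa a block. The blocks have between $m$ and $2m$ taxa, have disjoint spans in $T_n'$, and omit fewer than $m$ taxa. Their relative patterns are independent under $R$. With $P_j$ and $R_j$ denoting the two distributions of $W_j$, data processing gives

$$\sum_j\mathrm{KL}(P_j\|R_j)+\Big[\sum_jH(W_j)-H(W)\Big]=o(n). \tag{4.4}$$

Both terms are nonnegative.

Apply Step 2 with $\eta=m^{-2}$. Discard each block whose span in $T_n'$ has a copying probability below $y$ or has more than $m^2$ branches. This removes at most $3n/m^2$ blocks, and so at most $6n/m$ taxa. After discarding $o(n)$ more blocks, we have $\max_j\mathrm{KL}(P_j\|R_j)\to0$.

For $a,b$ in a remaining block, $E_R\chi(X_a-X_b)$ is at least $y^{m^2}$. It differs by $o(1)$ from $e^{-s_nd'(a,b)}$ by construction, and from $e^{-r_nd(a,b)}$ by Pinsker's inequality. Thus $s_n>0$ for large $n$, and (4.1) holds for $c_n\theta_n'$ with $c_n=s_n/r_n$. This scale does not depend on $m$.

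It remains to make the spans disjoint in $T_n$. Since $T_n$ is binary, two spans that meet share a branch. They then contain paths $a$–$b$ and $a'$–$b'$ between their respective taxa with a common segment of length $\ell\ge f$. When the paths are oriented alike, the covariance of $\chi(X_a-X_b)$ and $\chi(X_{a'}-X_{b'})$ is

$$e^{-r_n[d(a,b)+d(a',b')]}(e^{2r_n\ell}-1).$$

For fixed $m$ this is bounded away from zero, and by Pinsker's inequality so is the mutual information of the two relative patterns. By (4.4), a maximal matching of blocks with intersecting spans has $o(n)$ pairs. Discarding these pairs leaves the required system. ■

### 4.3. *DETECTING A WRONG TOPOLOGY*

Let $h\in[1,\infty]$ be an upper bound on the depth of the true tree; $h=\infty$ imposes no restriction. For $r>0$, define

$$b(r)=\max\{2e^{-2rg}-1,\ e^{-2rgh}\},\qquad \gamma(r)=(1-e^{-2rf})\,b(r)^4,\qquad\delta(r)=\gamma(r)^2/64.$$

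*LEMMA 4.4*

*Suppose that $T'\ne T$ and that a collection of blocks has disjoint spans in both trees. One can discard at most three blocks so that the following holds for the remaining relative patterns $W$. For all $r,s_0>0$ there is a function $F(X)$ with*

$$|F-1|\le1/8,\qquad E_{s_0\theta'}[F\mid W]=1,\qquad E_{r\theta}\log F\ge\delta(r).$$

*Proof.* Choose a branch of $T'$ whose split of the taxa does not occur in $T$, and color its two sides red and blue. In $T$, repeatedly remove two leaves of the same color with a common neighbor, giving their color to that neighbor. The process cannot reach two leaves, since the split would then occur in $T$. It cannot stop at three leaves. So it stops at a binary tree with at least four leaves, which has two disjoint pairs of neighboring leaves, each pair containing both colors.

Thus $T$ has distinct nodes $u,v$ and four disjoint pendant subtrees, with subtrees 1 and 2 attached at $u$ and subtrees 3 and 4 at $v$. Subtrees 1 and 3 are entirely red, and 2 and 4 are entirely blue. Discard any block whose span in $T$ contains $u$ or $v$, or whose span in $T'$ contains the chosen branch.

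Unmarked expectations below are under $r\theta$. Let $B_i$ be the conditional expectation of $\chi(X_u)$ given the taxa of subtree $i$, and put $V_i=B_i\overline{\chi(X_u)}$, using $v$ in place of $u$ for $i=3,4$. Then $V_i$ depends only on the increments in subtree $i$, including its attaching branch. We claim that

$$EV_i=E|B_i|^2\ge b(r). \tag{4.5}$$

By Cauchy–Schwarz, $E|B_i|^2\ge1/E|G|^2$ for any function $G$ of those taxa satisfying $E[G\mid X_u]=\chi(X_u)$. Using the nearest taxon gives $E|G|^2\le e^{2rgh}$.

For the other bound, use the usual linear estimator [16]. If the attaching branch has length $t$, put $G=e^{rt}\chi(X_a)$ when it ends at a taxon $a$. Otherwise put $G=e^{rt}(G'+G'')/2$, where $G',G''$ are the estimators for the two subtrees below it. Then

$$E|G|^2\le e^{2rg}(E|G'|^2+E|G''|^2+2)/4.$$

When $e^{2rg}<2$, induction gives $E|G|^2\le1/(2e^{-2rg}-1)$. This proves (4.5).

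Now put $Y_1=B_1\overline{B_3}$, $Y_2=\overline{B_2}B_4$, and

$$\Gamma=\big(Y_1-E_{s_0\theta'}[Y_1\mid W]\big)\big(Y_2-E[Y_2\mid W]\big).$$

The variables $Y_1$ and $Y_2$ are functions of the red and blue relative patterns, respectively. Under $s_0\theta'$ they are independent given $W$, so $E_{s_0\theta'}[\Gamma\mid W]=0$.

Under $r\theta$, write $\zeta=\chi(X_u-X_v)$. Then $Y_1=\zeta V_1\overline{V_3}$ and $Y_2=\bar\zeta\,\overline{V_2}V_4$. The four subtrees and the rest of $T$ have independent increments, and each remaining span lies in one of these five regions. Conditioning on $W$ therefore gives

$$E\Gamma=E\big[1-|E(\zeta\mid W)|^2\big]\prod_{i=1}^4EV_i.$$

The first branch from $u$ toward $v$ belongs to no span, so $|E(\zeta\mid W)|\le e^{-rf}$. Hence $E\Gamma\ge\gamma(r)$. Also $|\Gamma|\le4$. Take $F=1+\gamma(r)\operatorname{Re}\Gamma/32$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/8$. ■

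### 4.4. *COMPARISON OF LIKELIHOODS*

In the next two propositions, $\theta_n$ and $\theta_n'$ are matched, and $T_n'\ne T_n$. Write $P_r=P_{r\theta_n}$, and let $E_s$ and $E_s'$ denote expectations under $s\theta_n$ and $s\theta_n'$. We compare

$$Q_n^*=pP_0+(1-p)\int P_{s\theta_n}\nu(s)\,ds,\qquad Q_n=p_nP_0+(1-p_n)\int P_{s\theta_n'}\nu_n(s)\,ds.$$

Here $p<1$ and the positive continuous density $\nu$ are fixed. We assume that $s\nu_n(s)$ is uniformly bounded and that $(1-p_n)\nu_n$ converges locally uniformly on $(0,\infty)$ to a continuous function $w$, which may be zero.

Choose two taxa from each block of the common 16-system, and let $U$ count the chosen pairs whose states differ. There are at least $n/64$ pairs. On either tree, at any fixed rate, $U$ is a sum of independent indicators. The pairs have distances in $[2f,D_{16}]$, so they also show that on the true tree

$$I_r(X)\ge c(r)n,\qquad c(r)>0. \tag{4.6}$$

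The first comparison is rough but holds for all rates at once.

*PROPOSITION 4.5*

*There is a constant $C$ such that, for all large $n$ and all $r>0$,*

$$\mathrm{KL}(P_r\|Q_n^*)\le\tfrac12\log n+C(1+r+|\log r|)+\max_{r\le s\le2r}|\log\nu(s)|, \tag{4.7}$$

$$\mathrm{KL}(P_r\|Q_n)\ge\tfrac12\log n-C(1+r+|\log r|). \tag{4.8}$$

*Inequality (4.7) does not require a matched sequence.*

*Proof.* For $s\in[r,r+r/\sqrt n]$, comparison of the Poisson counts on the branches gives

$$\mathrm{KL}(P_r\|P_s)\le\sum_et_e(s-r)^2/s\le2gr.$$

Retaining only this interval in $Q_n^*$ and using convexity proves (4.7).

For (4.8), put $u(s)=E_s'U$. For large $n$, the chosen pairs satisfy $d/2\le d'\le2d$. Thus $u(s_r)=E_rU$ for some $s_r\in[r/2,2r]$. The function $u$ is increasing, with derivative at least $cne^{-Cr}$ on $[0,3r]$. Hence

$$\Delta(s):=|u(s)-E_rU|\ge cne^{-Cr}\min\{|s-s_r|,\ r/4\}.$$

Let $\varphi=-(U-E_rU)^2/n$. Then $E_r\varphi\ge-1/4$, and Hoeffding's inequality gives $E_s'e^\varphi\le3e^{-\Delta(s)^2/(4n)}$. On $|s-s_r|\le r/4$, use $\nu_n(s)\le C/r$ and integrate the Gaussian bound. Elsewhere, including $s=0$, use $e^{-x^2}\le1/x$. We obtain

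$$E_{Q_n}e^\varphi\le Ce^{Cr}/(r\sqrt n).$$

Now apply (3.5). ■

*PROPOSITION 4.6*

*Fix $r>0$, and put $A_n(r)=\frac12\log(I_r(X)/2\pi e)$, computed on the true tree. Then*

$$\limsup_n\,[\mathrm{KL}(P_r\|Q_n^*)-A_n(r)]\le-\log[(1-p)\nu(r)], \tag{4.9}$$

$$\liminf_n\,[\mathrm{KL}(P_r\|Q_n)-A_n(r)]\ge-\log w(r)+\delta(r). \tag{4.10}$$

*Proof.* Fix $M\ge1$, and fix $m$ so large that $\eta_m\le c(r)/2$. Use the common $m$-system, discarding blocks as in Lemma 4.4. It is still an $m$-system for large $n$. We will let $n$, then $m$, then $M$ tend to infinity.

For fixed $m$, the true spans and the induced trees of both models have finitely many shapes, with lengths in a compact subset of $(0,\infty)$. Their pattern probabilities are therefore bounded below near rate $r$, and have uniformly bounded derivatives of each fixed order in the rate and the lengths.

*Upper bound.* Put $I^+=I_r(W^+)$ on the true tree. Since the components of $W^+$ are independent, Taylor's theorem gives

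$$\log\frac{P_{r+z/\sqrt{I^+}}(W^+)}{P_r(W^+)}=zZ_n-\frac{z^2}2+R_n(z),\qquad E_r\sup_{|z|\le M}|R_n(z)|\to0.$$

Indeed, the second derivative of the log likelihood has mean $-I^+$ and variance $O(n)$, and the third derivative is $O(n)$. The normalized score $Z_n$ has variance one and converges in distribution to a standard normal variable $Z$.

By data processing, we may bound the relative entropy for $X$ by that for $W^+$. Retaining only $|z|\le M$ in the mixture yields

$$\mathrm{KL}(P_r\|Q_n^*)\le\tfrac12\log I^+-\log[(1-p)\nu(r)]-E\log\int_{-M}^Me^{zZ-z^2/2}dz+o(1).$$

Replacing $Z_n$ by $Z$ is valid because the logarithm of the integral is a Lipschitz function of $Z$. As $M\to\infty$, its expectation increases to $\frac12\log(2\pi e)$. By Lemma 4.2 and (4.6), $I^+/I_r(X)\le1+\eta_m/c(r)$. This proves (4.9).

*Lower bound.* Let $S$ be the score of $W$ at rate $r$ on the true tree, and let $I=E_rS^2=I_r(W)$. Then

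$$I\ge(1-\eta_m/c(r))\,I_r(X)\ge c(r)n/2. \tag{4.11}$$

Under either tree, $S$ is a sum of independent bounded terms. Put $\bar S(s)=E_s'S$, and let $I_s'$ denote information under $s\theta_n'$. Matching gives $\bar S(r)=o(n)$. It also shows that, for $s$ near $r$, each of

$$\frac{d\bar S}{ds}(s),\qquad \operatorname{Var}_s'S,\qquad I_s'(W)$$

differs from $I$ by at most $C_mn(|s-r|+o(1))$.

Choose $\varepsilon\in(0,r/2)$ so that, for large $n$, these three quantities lie in $[I/2,2I]$ whenever $|s-r|\le\varepsilon$. Then $\bar S$ has a zero $s_0=r+o(1)$. Take $F$ from Lemma 4.4 for this $s_0$, and set

$$\varphi=-\frac{S^2}{2I}+\log F-\big(|U-E_rU|-n^{2/3}\big)_+ .$$

By Hoeffding's inequality,

$$E_r\varphi\ge-\tfrac12+\delta(r)-o(1). \tag{4.12}$$

We bound $E_s'e^\varphi$ in three ranges, writing $z=(s-s_0)\sqrt I$.

First suppose $|s-r|>\varepsilon$; this includes $s=0$. Matching and monotonicity show that $|E_s'U-E_rU|$ is at least a constant times $n$. So $E_s'e^\varphi$ is exponentially small in $n$, uniformly in this range.

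Next suppose $|s-r|\le\varepsilon$ and $|z|>M$. Then $|\bar S(s)|\ge|z|\sqrt I/2$, and Chebyshev's inequality gives

$$E_s'e^\varphi\le2\big(e^{-z^2/32}+32/z^2\big)\le128/z^2.$$

Finally suppose $|z|\le M$. Put $F_s(W)=E_s'[F\mid W]$, so that $F_{s_0}=1$. The derivative of $F_s$ is the conditional covariance of $F$ with the conditional score of $X$ given $W$. Applying Lemma 4.2 to the competing tree gives

$$E_u'(\partial_uF_u)^2\le I_u'(X)-I_u'(W)\le\eta_mn$$

for $u$ between $s_0$ and $s$. By independence of the blocks, the likelihood ratio of $W$ at rates $s$ and $u$ has second moment, under $u\theta_n'$, at most

$$\exp\{(s-u)^2(I_u'(W)+o(n))\}\le e^{2M^2}.$$

Changing measure by Cauchy–Schwarz and integrating over $u$ gives

$$E_s'|F_s-1|\le Me^{M^2}\sqrt{2\eta_m/c(r)}=:\rho_{m,M}.$$

For fixed $z$, the central limit theorem shows that $S/\sqrt I$ tends in distribution to $Z+z$. Since $S$ is a function of $W$,

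$$\limsup_nE_s'e^\varphi\le Ee^{-(Z+z)^2/2}+\rho_{m,M}=2^{-1/2}e^{-z^2/4}+\rho_{m,M}.$$

Integrating over the three ranges, we find

$$\limsup_n\sqrt I\,E_{Q_n}e^\varphi\le w(r)\big(\sqrt{2\pi}+2M\rho_{m,M}\big)+\frac{C}{rM},$$

where $C$ is independent of $m$ and $M$. Combine this with (3.5), (4.11), and (4.12). Letting $m\to\infty$ and then $M\to\infty$ proves (4.10), including the case $w(r)=0$. ■

We can now prove the main result.

*THEOREM 4.7*

*Fix $\kappa$, an interval $[f,g]\subset(0,\infty)$, a continuous method, and a true rate distribution $\mu$ that is not concentrated at zero and satisfies (3.2) and (3.3). Suppose that either*

*(a) $\mu\{r:0<r<(\log2)/(2g)\}>0$, or*

*(b) the true trees are restricted to have depth at most a fixed $h<\infty$.*

*Then there are $n_0$ and $\delta_0>0$ such that every such true tree $T$ with $n\ge n_0$ taxa and branch lengths in $[f,g]$ satisfies*

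$$J_{T'}\ge J_T+\delta_0\qquad\text{for all }T'\ne T.$$

*In particular, with probability 1 the estimated topology equals $T$ for all sufficiently large numbers of characters.*

*Proof.* In case (a), take $h=\infty$. In either case $\int_{r>0}\delta(r)\,\mu(dr)>0$. If the assertion fails, there are true models $\theta_n$, with $n\to\infty$, and fitted models $Q_n$ with wrong topologies such that

$$J(Q_n)\le J_{T_n}+o(1). \tag{4.13}$$

Let $Q_n^\circ$ be the fitted model on $\theta_n$ with one fixed $\alpha$ and with $p=1/2$, or $p=0$ if the method requires it. By (4.7), $J(Q_n)\le J(Q_n^\circ)+o(1)=O(\log n)$. Choose a compact subset of $(0,\infty)$ with positive $\mu$-measure. It contains rates $r_n$ with $\mathrm{KL}(P_{r_n}\|Q_n)=O(\log n)$, so Proposition 4.3 applies.

Replace $\theta_n'$ by $c_n\theta_n'$, and replace its rate density by $\nu_n(s)=c_n\nu_{\alpha_n}(c_ns)$. This leaves $Q_n$ unchanged and makes the sequences matched. The functions $s\nu_n(s)$ are uniformly bounded. Pass to a subsequence on which $p_n\to p$, $\alpha_n\to\alpha$, and $c_n\to c\in[0,\infty]$. Then $(1-p_n)\nu_n$ converges locally uniformly to

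$$w(s)=(1-p)\,c\,\nu_\alpha(cs),$$

interpreted as zero if $c\in\{0,\infty\}$.

By Proposition 4.5 and the tail conditions, the differences $\mathrm{KL}(P_r\|Q_n)-\mathrm{KL}(P_r\|Q_n^\circ)$ have a common $\mu$-integrable lower bound on $r>0$. At $r=0$ we have

$$\mathrm{KL}(P_0\|Q)=-\log Q\{\text{constant patterns}\},$$

so the contribution of rate zero to $J(Q_n^\circ)$ is bounded. If $w=0$, Proposition 4.6 and Fatou's lemma give $J(Q_n)-J(Q_n^\circ)\to\infty$, contrary to (4.13).

Thus $p<1$, and $\nu_n$ converges to the probability density $\nu(s)=c\nu_\alpha(cs)$. At every positive rate, the probability of $U=0$ on the competing tree tends to zero. Hence $Q_n\{\text{constant patterns}\}\to p$. If $\mu\{0\}>0$ and $p=0$, we again obtain $J(Q_n)-J(Q_n^\circ)\to\infty$. So $p>0$ whenever $\mu\{0\}>0$.

Now form $Q_n^*$ with this $p$ and $\nu$. It is a model of the form (3.1) on $\theta_n/c$, so $J(Q_n^*)\ge J_{T_n}$. It gives constant patterns probability at least $p$. Rate zero therefore contributes at least $-o(1)$ to $J(Q_n)-J(Q_n^*)$. For positive rates, Propositions 4.5 and 4.6 and Fatou's lemma apply, and the terms $\log w(r)$ cancel. We conclude that

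$$\liminf_n\,[J(Q_n)-J(Q_n^*)]\ge\int_{r>0}\delta(r)\,\mu(dr)>0.$$

This contradicts (4.13). The final assertion follows from Lemma 3.1. ■

## 5. INCONSISTENCY WITH FINITELY MANY RATES

With finitely many categories, some characters are always fitted at the wrong rate, however many taxa there are. We will join many copies of the four-taxon example of [1] and show that the resulting error grows with the number of copies.

Let $\theta_\varepsilon$ have topology $AB|CD$. The branches to $B$ and $D$ have length one, and the other three have length $\varepsilon$. Define

$$\Psi=\min_{(s,w)\in\mathcal S,\ y\in[0,\infty]}\int_{r>0}\min_{1\le k\le K}\mathrm{KL}(q_r\|q_{s_ky})\,\mu(dr).$$

The minimum is finite and is attained, by compactness and lower semicontinuity. It is the least cost of fitting one branch of unit length when each rate is assigned to its best category.

*PROPOSITION 5.1*

*Suppose that the restriction of $\mu$ to $(0,\infty)$ is not concentrated on $K$ or fewer points. Then there are $(s,w)\in\mathcal S$ and a model $\theta^\circ$ with topology $AC|BD$ and positive finite lengths such that*

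$$\int_{r>0}\min_k\mathrm{KL}(P_{r\theta_0}\|P_{s_k\theta^\circ})\,\mu(dr)<2\Psi. \tag{5.1}$$

*Proof.* Take a minimizer $(s,w,y)$ in the definition of $\Psi$. We have $y>0$, since $y=0$ has infinite cost. We also have $y<\infty$, because as $\tau\to\infty$,

$$\mathrm{KL}(q_r\|q_\tau)-\mathrm{KL}(q_r\|q_\infty)=-(\kappa-1)e^{-r-\tau}+O(e^{-2\tau})$$

uniformly in $r$. Let $s(r)$ be the rate of the first minimizing category for $r$.

Under $r\theta_0$, we have $X_A=X_C$, and the differences $X_B-X_A$ and $X_D-X_A$ are independent with distribution $q_r$. Fit the topology $AC|BD$ at rate $s(r)$, using lengths zero for $A,C$, length $y$ for $B,D$, and internal length $u$. At $u=0$, the integrated relative entropy is $2\Psi$.

For $\xi$ distributed as $q_r$ and any nonzero $x\in\mathbb Z_\kappa$, put

$$a(r)=E\,\frac{q_\tau(\xi-x)}{q_\tau(\xi)},\qquad\tau=s(r)y.$$

This does not depend on $x$, and direct calculation gives

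$$a(r)-1=[q_\tau(0)-q_\tau(1)]\left[\frac{q_r(1)}{q_\tau(1)}-\frac{q_r(0)}{q_\tau(0)}\right].$$

Thus $a(r)=1$ only when $r=s(r)y$, which allows at most $K$ values of $r$.

Lengthening a branch adds uniform increments at rate $s(r)$. Differentiating at the optimal $y$ therefore gives

$$\int_{r>0}s(r)[a(r)-1]\,\mu(dr)=0.$$

The internal branch adds the same increment to both differences. So the derivative of the expected log likelihood at $u=0$ is $1-1/\kappa$ times

$$\int_{r>0}s(r)[a(r)^2-1]\,\mu(dr)=\int_{r>0}s(r)[a(r)-1]^2\,\mu(dr)>0.$$

The integrands are bounded, which justifies both differentiations. A small positive $u$ thus makes the cost less than $2\Psi$. Sufficiently small positive lengths for $A$ and $C$ preserve the inequality. ■

*THEOREM 5.2*

*Fix $\kappa$ and a $K$-category method. Suppose that the restriction of $\mu$ to $(0,\infty)$ is not concentrated on $K$ or fewer points. Then there are $0<f<g<\infty$ and $c>0$ with the following property. For every sufficiently large $n$ divisible by four, there is a true tree $T$ with $n$ taxa, depth at most five, and lengths in $[f,g]$, such that*

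$$J_{T'}\le J_T-cn\qquad\text{for some }T'\ne T.$$

*On this tree, with probability 1 the estimated topology is wrong for all sufficiently large numbers of characters.*

*Proof.* Let $4\eta$ be the difference between the two sides of (5.1), and put $N=n/4$. Take a binary tree with $N$ leaves whose internal nodes lie on a path, with every length equal to $g$. Identify each leaf with the midpoint of the internal branch of a copy of $\theta_\varepsilon$. The resulting model $\theta$ has depth at most five. Its lengths lie in $[\varepsilon/2,g]$ if $\varepsilon\le1\le g$.

We first bound $J_T$ from below. Define

$$D_M(t,\tau)=\max_{|\psi|\le M}\{E_{q_t}\psi-\log E_{q_\tau}e^\psi\}.$$

This is bounded and continuous on $[0,\infty]^2$, and it increases to $\mathrm{KL}(q_t\|q_\tau)$ as $M\to\infty$. With $s_0=0$ representing the invariable class, put

$$\Psi_M(x)=\min_{(s,w)\in\mathcal S,\ y\in[0,\infty]}\int_{r>0}\min_{0\le k\le K}D_M(rx,s_ky)\,\mu(dr).$$

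Monotone convergence and compactness give $\Psi_M(1)\uparrow\Psi$, and each $\Psi_M$ is continuous in $x>0$. Fix $M$ so that $2\Psi_M(1+\varepsilon)\ge2\Psi-\eta$ for all small $\varepsilon$.

Consider the $2N$ differences $\xi_i$ of the form $X_A-X_B$ or $X_C-X_D$, two from each copy. At true rate $r$, they are independent with distribution $q_{r(1+\varepsilon)}$. In category $k$ of any fitted model $Q$ with topology $T$, they are independent with distributions $q_{s_ky_i}$, for some lengths $y_i$.

Let $\psi_{ki}$ attain $D_M(r(1+\varepsilon),s_ky_i)$, and put

$$\Lambda_k=\sum_i\big[\psi_{ki}(\xi_i)-\log E_{q_{s_ky_i}}e^{\psi_{ki}}\big].$$

Then $E_Q\exp(\min_k\Lambda_k)\le1$. At the true rate, each $\Lambda_k$ has standard deviation at most $M\sqrt n$. By (3.5),

$$\mathrm{KL}(P_{r\theta}\|Q)\ge\sum_i\min_kD_M(r(1+\varepsilon),s_ky_i)-(K+1)M\sqrt n.$$

Integrating over $r>0$ gives

$$J_T\ge N(2\Psi-\eta)-O(\sqrt n). \tag{5.2}$$

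For the competitor, join $N$ copies of $\theta^\circ$ by branches of infinite length. Use $(s,w)$ from Proposition 5.1, with $p=1/2$, or $p=0$ if the method requires it. Applying (2.2) to the $N$ true branches that attach the copies gives, for $r>0$,

$$\mathrm{KL}(P_{r\theta}\|Q)\le N\Big[\kappa e^{-rg}+\min_k\mathrm{KL}(P_{r\theta_\varepsilon}\|P_{s_k\theta^\circ})\Big]+O(1),$$

uniformly in $r$. Rate zero contributes $O(1)$ to $J$. By bounded convergence, we can choose $\varepsilon$ small and $g$ large, independently of $N$, so that

$$J(Q)\le N(2\Psi-2\eta)+O(1).$$

Comparison with (5.2), followed by Lemma 3.1, completes the proof. ■

## 6. DISCUSSION

The two theorems can be applied to the same data. Let the true rates be gamma distributed, and take the trees of Theorem 5.2 for a discrete gamma method. That method is inconsistent on all sufficiently large trees in this family. On the same trees, a continuous gamma distribution with the wrong shape is consistent, and so is a fixed lognormal distribution. In this setting, offering the likelihood a continuum of rates matters more than weighting those rates correctly.

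If the true distribution has arbitrarily small positive rates, condition (a) of Theorem 4.7 holds for every $g$. The theorem then covers every tree shape and every fixed range of positive branch lengths. The constant $(\log2)/2$ is the Kesten–Stigum bound for reconstructing ancestral states [16], and it enters only through (4.5). We have not settled the case in which the depth is unbounded and all variable characters are too fast to satisfy (a).

There is no conflict with the nonidentifiability result of Steel et al. [7]. Their rate distributions and branch lengths are chosen after the trees are given. We fix the distribution and the range of lengths first, and $n_0$ depends on both. Our proof gives no useful numerical value for $n_0$.

The order of choices also matters in Theorem 5.2, where the interval $[f,g]$ depends on the method. That theorem shows that no fixed number of categories has the general guarantee of Theorem 4.7. It leaves open how many categories suffice for a prescribed interval.

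Finally, we have used the symmetry of the substitution model to obtain independent relative patterns. Extending the result to general reversible models will require a replacement for that step. We have also assumed that different characters have proportional branch lengths. The examples of [1, 8, 9] with nonproportional lengths lie outside our results.
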